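# Colluders And The Cost Of Identification In Sparse Missing Data DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Identification theory for missing data DAGs recovers the target law by reweighting complete cases, which are exponentially rare when the number $n$ of incomplete variables is large. We study when they can be dispensed with. Suppose each missingness indicator has at most $d$ neighbors, each entry is missing with probability at most $q$, and the target law is unrestricted. If $qd$ is below an absolute constant and the graph has no self-censoring edges or colluders, low-dimensional marginals can be estimated from $N$ rows at rate $N^{-1/2}$, uniformly in $n$. Colluders make this rate unattainable however small $q$ is, even where they pose no obstacle to identification: in sparse block-sequential models the minimax exponent is $1/2-\Theta(\log d/\log(1/q))$. If $qd$ exceeds an absolute constant, exponentially many rows are needed in the worst case, even without colluders and with a known mechanism.

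## 1 INTRODUCTION

A study that measures many variables seldom obtains all of them on any one unit. When entries are missing not at random (MNAR), the distribution of interest, or target law, can be recovered only under assumptions. Directed acyclic graphs (DAGs) are a standard way to state them [9].

Bhattacharya, Nabi, Shpitser and Robins [2] identify the target law by *fixing* missingness indicators, that is, by dividing by their propensity scores. They observed that fixing one indicator selects on others, which must then be dealt with in turn. They also singled out the *colluder* $X_j\to R_k\leftarrow R_j$. This structure prevents identification of the full law but often leaves the target law identified. Colluders and self-censoring edges were later shown to be the only obstacles to full law identification [10].

The identifying formula in [2] reweights the complete cases. With 500 variables, each missing independently 5% of the time, fewer than one row in $10^{11}$ is complete. It is therefore unclear whether identification in a large graph corresponds to anything that can be learned from data. The estimators of Guo and Nabi [4] are analyzed for a fixed graph, and those of Malinsky et al. [7] assume a complete-case probability bounded away from zero. Phung et al. [11] allow unsupported patterns and give an example without complete cases, but their subject is identification and imputation. Finite-sample MNAR results such as [3, 6] concern Gaussian targets or contamination models.

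In this paper we show that the answer depends on the product $qd$ and on the presence of colluders. The product bounds the expected number of missing entries among those needed to fix one indicator, so it acts as a reproduction number for selection bias. The worst-case behavior for a low-dimensional marginal is as follows.

| | $qd\le 1/10$ | $qd\ge 100$ |
|---|---|---|
| No colluders or self-censoring | error $N^{-1/2}$, uniformly in $n$ | $e^{\Theta(qn)}$ rows needed |
| Block-sequential, colluders allowed | error $N^{-1/2+\Theta(\log d/\log(1/q))}$, uniformly in $n$ | $e^{\Theta(qn)}$ rows needed |

The lower left entry concerns parameters that never appear in the identifying formula for the target law. Colluders leave these parameters unidentified, and not knowing them costs a power of $N$.

Several ingredients come from earlier work. Yang and Chen [19] weight by connected sets of missing variables with observed neighborhoods, under a different, pattern-mixture assumption. Theirs is the closest construction to our Proposition 1. We estimate the mechanism by a local form of the no self-censoring argument of [7, 12, 14]. The exponential lower bound borrows the idea of polarization [13], dual polynomials for OR [15], and layered expander constructions from coding theory [1, 16].

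Section 2 collects the tools we use, and Section 3 defines the models. Section 4 illustrates the main ideas on examples. Section 5 gives the estimators and lower bounds, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 PRELIMINARIES

### 2.1 CLUSTERS

A *neighborhood system of degree $d$* assigns to each $k\in[n]$ a set $\operatorname{nb}(k)\subseteq[n]\setminus\{k\}$ of size at most $d$, where $d\ge1$. It need not be symmetric. Write $\operatorname{nb}(T)=\bigcup_{k\in T}\operatorname{nb}(k)$, and fix a nonempty set $S$ with $|S|\le s$.

The *cluster* $\operatorname{cl}(Z)$ of $Z\subseteq[n]$ is the set of endpoints of sequences $k_0,k_1,\dots$ in $Z$ with $k_0\in S$ and $k_{i+1}\in\operatorname{nb}(k_i)$. A set $T$, possibly empty, is *rooted* if $\operatorname{cl}(T)=T$. Every cluster is rooted. For rooted $T$, put $\overline T=S\cup\operatorname{nb}(T)$. Then $T\subseteq\overline T$, $|\overline T|\le s+d|T|$, and

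$$\operatorname{cl}(Z)=T\iff Z\cap\overline T=T.$$

The following count is the usual lattice animal argument [5].

**Lemma 1.** $\sum_{T\text{ rooted}}(ed)^{-|T|}\le e^{s}$.

*Proof.* Put each index in $Z$ independently with probability $1/(d+1)$. The disjoint events $\{\operatorname{cl}(Z)=T\}$ have probabilities $d^{-|T|}(1+1/d)^{-|\overline T|}\ge e^{-s}(ed)^{-|T|}$. ∎

### 2.2 TWO-POINT BOUNDS

Suppose two laws have parameter values $\psi_\pm$ and observed data laws $Q_\pm$. Under one of them, any estimator based on $N$ independent rows has expected absolute error at least

$$\tfrac12|\psi_+-\psi_-|\,\bigl\{1-\mathrm{TV}(Q_+^N,Q_-^N)\bigr\}.\tag{1}$$

The total variation distance here is at most $N\,\mathrm{TV}(Q_+,Q_-)$, and also at most $\{N\chi^2(Q_+,Q_-)/2\}^{1/2}$ [17].

### 2.3 EXPANDERS

Marcus, Spielman and Srivastava [8] proved that for every even $v$ there is a 4-regular bipartite multigraph on $v$ vertices whose second largest adjacency eigenvalue is at most $2\sqrt3$.

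**Lemma 2.** *For every $j\ge0$ there is a 4-regular multigraph on $2^j$ vertices in which any set containing at least half the vertices meets at least $17/32$ of the edges.*

*Proof.* For $j=0$ take two loops. Otherwise take the graph above with $v=2^j$. By the Rayleigh bound for the Laplacian, at least $(4-2\sqrt3)v/4\ge v/8$ edges leave any set of $v/2$ vertices. That set therefore meets at least $v+v/16$ of the $2v$ edges. ∎

## 3 MISSING DATA MODELS OF A SPARSE DAG

Let $X=(X_1,\dots,X_n)$ be the underlying variables, written $\mathbf X^{(\mathbf 1)}$ in [2]. Each takes at most $L$ values. The entry $X_k$ is observed when $R_k=1$. We write

$$M_k=1-R_k,\qquad Z=\{k:R_k=0\},\qquad I_B=\prod_{k\in B}R_k .$$

A missing data DAG $\mathcal G$ gives $R_k$ the parents $X_{A_k}$ and $R_{P_k}$. Proxies have no children and are omitted. The model consists of all laws

$$p(x,r)=p(x)\prod_k p(r_k\mid x_{A_k},r_{P_k}),\qquad \sigma\le p(R_k=0\mid x_{A_k},r_{P_k})\le q,$$

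where the target law $p(x)$ is arbitrary. Throughout, $0<\sigma\le q/2$, $q<1$ and $L\ge4$. A fully observed variable can be accommodated by deleting it at random with probability $q$.

We let $\operatorname{nb}(k)$ index the Markov blanket of $R_k$. It contains each $j\ne k$ such that $X_j$ or $R_j$ is a parent of $R_k$, a child of $R_k$, or a parent of such a child. The *degree* of $\mathcal G$ is $\max_k|\operatorname{nb}(k)|$.

Let $\pi_k(x_{A_k})=p(R_k=1\mid x_{A_k},R_{P_k}=\mathbf 1)$. The fixing schedules of [2] aim to identify these scores, after which

$$p(x)=p(x,R=\mathbf 1)\Big/\prod_k\pi_k(x_{A_k}).\tag{2}$$

We consider two classes of graphs in which the target law is identified.

* $\mathcal G$ is **colluder-free** if $k\notin A_k$ and $A_k\cap P_k=\emptyset$ for all $k$. The term thus excludes self-censoring as well. These are the graphs with an identified full law [10].
* $\mathcal G$ is **sequential** if $H_k:=A_k\cup P_k\subseteq\{1,\dots,k-1\}$ for all $k$. These define submodels of the block-sequential model [18] and may contain colluders. Every score is identified without any fixing, since $\pi_k=p(R_k=1\mid X_{A_k},I_{H_k}=1)$.

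The parameter is $\psi=E f(X_S)$, where $0\le f\le1$ and $|S|\le s$. Given $N$ independent rows, define

$$\mathcal R(\mathcal G,N)=\sup_{S,f}\ \inf_{\hat\psi}\ \sup_p\ E|\hat\psi-\psi|.$$

Let $\mathcal R_{\rm cf}(N)$ and $\mathcal R_{\rm seq}(N)$ be the suprema of this risk over colluder-free and sequential graphs of degree at most $d$, *with any number of variables*.

Sample averages are written $\hat E$. The letter $K$ denotes positive constants that depend only on $d,q,\sigma,L,s$, and never on $n$ or $N$.

## 4 EXAMPLES OF LOCAL FIXING

First take the chain with edges $X_{k-1}\to R_k$, and let $S=\{n\}$. Fixing $R_n$ requires $X_{n-1}$, which selects on $R_{n-1}$. Fixing that indicator selects on $R_{n-2}$, and so on until only complete cases remain.

This can be avoided. With $o_k=1/\pi_k-1$, consider

$$W=R_n+R_nR_{n-1}\,o_n+R_nR_{n-1}R_{n-2}\,o_no_{n-1}+\cdots .$$

Given $X$, the terms have means equal to the probabilities that the final run of missing entries has length $0,1,2,\dots$. Hence $E[W\mid X]=1$. For $q<1/2$ the weight is bounded uniformly in $n$.

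Now add the edges $R_{k-1}\to R_k$, creating a colluder at each step. The probability of a run involves $p(R_k\mid X_{k-1},R_{k-1}=0)$, which is not identified [2, Lemma 1]. We can still fix $R_k$ *on the event* that $X_{k-1}$ is observed, using the factor $1+R_{k-1}(R_k/\pi_k-1)$. Doing so for the last $m$ indicators leaves $X_n$ missing with probability at most $q^{m+1}$. In a branching graph the same accuracy takes about $d^m$ factors, and their product can be exponentially large in $d^m$. We will expand that product and discard most of its terms.

Finally, return to the first chain, with $x_k\in\{-1,1\}$, and put

$$\delta(x)=x_n\prod_{k\ge2}\frac{x_{k-1}}{\pi_k(x_{k-1})}.$$

Adding a multiple of $\delta$ to the target law changes only the complete cases. Indeed, if $k<n$ is the last missing index, the event $R_{k+1}=1$ cancels the denominator that involves $x_k$, and the sum over $x_k$ vanishes. It also vanishes if $k=n$. In a chain this perturbation barely moves the law of $X_n$. When $qd$ is large, branching allows its effect to be amplified to a constant.

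## 5 NEW ESTIMATORS AND THEIR LIMITS

Our main result is the following.

**Theorem 1.**

*(a) If $q\le1/(5d)$, then $K^{-1}N^{-1/2}\le\mathcal R_{\rm cf}(N)\le KN^{-1/2}$.*

*(b) If $d\ge16$ and $q\le1/(10d)$, then*

$$K^{-1}N^{-1/2+\gamma/54}\le\mathcal R_{\rm seq}(N)\le KN^{-1/2+\gamma'},$$

*where $\gamma=\dfrac{\log d}{\log(1/q)}$ and $\gamma'=\dfrac{\log 9d}{2\log(1/q)}$. Here $\gamma'\le\gamma$ and $\gamma'<1/2$.*

*(c) If $q\ge100/d$, then $\mathcal R_{\rm cf}(N)$ and $\mathcal R_{\rm seq}(N)$ are at least $q/20$ for every $N$. If also $q\le1/2$, the worst-case number of rows needed for error $q/40$ on $n$ variables is $e^{\Theta(qn)}$ as $n\to\infty$, in either class.*

### 5.1 GRAPHS WITHOUT COLLUDERS

Define $w_T(x)=p(Z=T\mid x)/p(Z=\emptyset\mid x)$. Only the factors of the indicators in $T$ and of their children enter this ratio. Thus $w_T$ depends only on $x_{T\cup\operatorname{nb}(T)}$, and

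$$\{\sigma(1-q)^d\}^{|T|}\le w_T\le\lambda^{|T|},\qquad\lambda=q(1-q)^{-d-1}.\tag{3}$$

**Proposition 1.** *In any missing data DAG, the weight*

$$W=\sum_{T\text{ rooted}}I_{\overline T}\,w_T(X)$$

*uses only observed entries, vanishes unless $X_S$ is observed, and satisfies $E[W\mid X]=1$. If $q\le1/(5d)$, then $ed\lambda\le0.85$ and $0\le W\le e^s$.*

*Proof.* Let $B\supseteq T\cup\operatorname{nb}(T)$, and let $Z'$ be disjoint from $B$. The factors that distinguish the patterns $Z'$ and $T\cup Z'$ have all their arguments in $B$. Hence $p(Z=T\cup Z'\mid x)=w_T(x)\,p(Z=Z'\mid x)$. Summing over $Z'$ gives

$$p(Z\cap B=T\mid x)=w_T(x)\,E[I_B\mid x].\tag{4}$$

For rooted $T$ and $B=\overline T$, the left side is $p(\operatorname{cl}(Z)=T\mid x)$. These probabilities sum to one.

If $q\le1/(5d)$, then $(1-q)^{d+1}\ge16/25$, so $d\lambda\le5/16$. Lemma 1 now bounds $W$. ∎

For small $qd$, a known mechanism therefore gives the rate $N^{-1/2}$ in every graph, including those with colluders. In colluder-free graphs, the mechanism can also be estimated locally.

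By Möbius inversion, write $\log w_T=\sum_{\emptyset\ne C\subseteq T}\varphi_C$. For any $k\in C$,

$$\varphi_C=\sum_{C'\subseteq C\setminus k}(-1)^{|C|-1-|C'|}\bigl(\log w_{C'\cup k}-\log w_{C'}\bigr).$$

Each difference involves only the factors of $R_k$ and its children. It depends on $C'$ only through $C'\cap\operatorname{nb}(k)$. In a colluder-free graph it depends on $x$ only through $x_{\operatorname{nb}(k)}$, and in particular not on $x_k$.

Call a nonempty set $C$ a *clique* if $C\setminus k\subseteq\operatorname{nb}(k)$ for all $k\in C$. Each index lies in at most $2^d$ cliques. We have shown that $\varphi_C=0$ unless $C$ is a clique. We have also shown that $\varphi_C$ is a function of $x_{B_C\setminus C}$, where $B_C=C\cup\operatorname{nb}(C)$. By (3), $|\varphi_C|\le K_0$ for a known constant $K_0$.

For every value $y$ of positive probability, (4) gives

$$e^{\varphi_C(y)}=\frac{E\bigl[\mathbf 1\{Z\cap B_C=C,\ X_{B_C\setminus C}=y\}\bigr]}{E\bigl[I_{B_C}\mathbf 1\{X_{B_C\setminus C}=y\}\exp\sum_{\emptyset\ne C'\subsetneq C}\varphi_{C'}\bigr]}.\tag{5}$$

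Define $\hat\varphi_C$ for cliques of increasing size by the sample version of (5). Clip the ratio to $[e^{-K_0},e^{K_0}]$, and set it to one if its denominator is zero. With $m=\lceil4\log N\rceil$, put

$$\hat w_T=\min\Bigl\{\lambda^{|T|},\ \exp\sum_{\text{cliques }C\subseteq T}\hat\varphi_C\Bigr\},\qquad
\hat\psi=\sum_{T\text{ rooted},\ |T|\le m}\hat E\bigl[f\,I_{\overline T}\,\hat w_T\bigr].$$

**Proposition 2.** *Let $\mathcal G$ be colluder-free of degree at most $d$. If $q\le1/(5d)$, then $E|\hat\psi-\psi|\le KN^{-1/2}$. If $q\le1/(10d)$ and $n\ge2$, an estimator that does not know $\mathcal G$ has error at most $K\sqrt{\log n/N}$.*

By Lemma 1, $\hat\psi$ has at most $e^s(ed)^m$ terms. For fixed $d,L,s$ it is computable in time polynomial in $N$. We make no such claim for the estimator that does not know the graph.

### 5.2 GRAPHS WITH COLLUDERS

In a sequential graph, set $\xi_k=I_{H_k}(R_k/\pi_k-1)$. Multiplying by $1+\xi_k$ fixes $R_k$ on the event that all entries indexed by $H_k$ are observed. The product $\prod_k(1+\xi_k)$ is exactly the complete-case weight in (2).

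Let $\mathcal Y_m$ be the family of all subsets of rooted sets of size at most $m$. We keep only the corresponding terms of the expanded product:

$$W_m=I_S\sum_{Y\in\mathcal Y_m}\prod_{k\in Y}\xi_k .$$

Let $\hat\pi_k$ be the sample version of $p(R_k=1\mid X_{A_k},I_{H_k}=1)$, clipped to $[1-q,1]$ and set to one in empty cells. Substituting it for $\pi_k$ gives $\hat W_m$.

**Proposition 3.** *Let $\mathcal G$ be sequential of degree at most $d$, and let $q\le1/(10d)$. Then*

$$\bigl|E[W_m\mid X]-1\bigr|\le e^s(3edq)^{m+1},\qquad E\bigl|\hat E[f\hat W_m]-\psi\bigr|\le K(9d)^m\bigl(q^m+N^{-1/2}\bigr).$$

Balancing the two terms loses a power of $N$. The next result shows that every estimator suffers such a loss.

**Proposition 4.** *Let $d\ge16$, $D=\lfloor\sqrt d/2\rfloor$ and $\kappa=q/(4D^2)$. For every $q\in(0,1)$,*

$$\mathcal R_{\rm seq}(N)\ge K^{-1}N^{-1/2+\gamma_0},\qquad\gamma_0=\frac{\log D}{2\log(D/\kappa^2)}.$$

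*This holds even for strictly positive target laws, with all scores $\pi_k$ equal to one known constant.*

In the models used to prove this, the complete cases are a simple random sample from the target law. Identification could hardly be easier. By Proposition 1, the loss is due entirely to the unknown behavior of indicators after a parent goes missing.

### 5.3 ABOVE THE THRESHOLD

**Proposition 5.** *Let $q\ge100/d$ and $n\ge100/q$. There is a graph $\mathcal G$ on $n$ variables, of degree at most $d$, that is both sequential and colluder-free, such that*

$$\mathcal R(\mathcal G,N)\ge q/20\qquad\text{whenever}\quad N\le\tfrac12e^{qn/10}.$$

*This holds for the mean of one binary variable, with a known mechanism and strictly positive target laws. Conversely, every sequential or colluder-free graph of degree at most $d$ on $n$ variables satisfies $\mathcal R(\mathcal G,N)\le Kn(1-q)^{-n}N^{-1/2}$.*

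Replacing the missing values of a binary variable by zero already gives error at most $q+N^{-1/2}$. Above the threshold, then, knowing the graph and the entire mechanism may improve on that bias by only a constant factor until the sample is exponentially large.

*Proof of Theorem 1.* The lower bound in (a) holds even for complete data, and the upper bound is Proposition 2.

For the upper bound in (b), take $m=\lceil\log N/(2\log(1/q))\rceil$ in Proposition 3. For the lower bound, note that $d<4(D+1)^2\le D^6$ and $D/\kappa^2=16D^5/q^2\le q^{-9/2}$. Hence $\gamma_0\ge\gamma/54$ in Proposition 4.

Part (c) is Proposition 5, since $(1-q)^{-n}\le e^{2qn}$ for $q\le1/2$. ∎

## 6 DISCUSSION AND CONCLUSION

Three behaviors arise among models whose target law is identified by the same formula (2). When selection spreads slowly and there are no colluders, a bounded local weight recovers the complete-data rate. In sequential models, colluders preserve uniform consistency but change the rate. When selection spreads quickly, no method avoids an exponential sample size in the worst case.

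Several questions remain. The threshold in $qd$ and the loss in the exponent are determined only up to absolute constant factors. Our constants $K$ grow quickly with $d$ and $1/\sigma$, and the estimation results assume finite state spaces. The lower bounds use the freedom of an unrestricted target law and need not persist when that law is itself sparse. Finally, our upper bound with colluders covers sequential graphs only. We do not know whether a polynomial rate holds for all graphs identified by the fixing schedules of [2], and we have not addressed the completeness of those schedules.

## 7 APPENDIX

### A. Proof of Proposition 2

For the analysis, $\hat E$ also denotes averages over the $N$ underlying full rows. Let $\Delta_B$ be the $\ell^1$ distance between the empirical and true laws of $(X_B,R_B)$. It increases with $B$, and $E\Delta_B\le\{(2L)^{|B|}/N\}^{1/2}$. For a clique, $|C|\le d+1$ and $|B_C|\le(d+1)^2$.

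**Local errors.** We show by induction on $|C|$ that, for any $q<1$,

$$\hat E|\hat\varphi_C-\varphi_C|\le K\Delta_{B_C}.\tag{6}$$

Let $\alpha(y)$ and $\beta(y)$ be the numerator and denominator in (5), so that $\alpha=e^{\varphi_C}\beta$. Let $\hat\alpha,\hat\beta$ be their estimates. Boundedness and the induction hypothesis give

$$\sum_y\bigl(|\hat\alpha-\alpha|+|\hat\beta-\beta|\bigr)\le K\Delta_{B_C}.$$

Clipping cannot increase the error. Thus for every $y$, including those with $\hat\beta(y)=0$,

$$\hat\beta\,|e^{\hat\varphi_C}-e^{\varphi_C}|\le|\hat\alpha-e^{\varphi_C}\hat\beta|\le|\hat\alpha-\alpha|+K|\hat\beta-\beta|.$$

It follows that $\sum_y\beta\,|\hat\varphi_C-\varphi_C|\le K\Delta_{B_C}$.

Conditioning in topological order shows that $E[I_B\mid X]\ge(1-q)^{|B|}$, so $\beta(y)\ge p(y)/K$. Replacing $p(y)$ by its empirical counterpart costs at most $2K_0\Delta_{B_C}$. This proves (6).

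**Summation.** The map $t\mapsto\min\{\lambda^{|T|},e^t\}$ is $\lambda^{|T|}$-Lipschitz. Proposition 1 and (6) therefore give

$$|\hat\psi-\psi|\le\sum_{|T|>m}\lambda^{|T|}+\sum_T\bigl|(\hat E-E)[fI_{\overline T}w_T]\bigr|+K\sum_T\lambda^{|T|}\sum_{\text{cliques }C\subseteq T}\Delta_{B_C},\tag{7}$$

where $T$ ranges over rooted sets.

By Lemma 1 the first sum is at most $e^s(0.85)^m\le e^sN^{-1/2}$. A set $T$ contains at most $2^d|T|$ cliques. The other two sums therefore have expectation at most

$$KN^{-1/2}\sum_T(1+|T|)\lambda^{|T|}\le KN^{-1/2}e^s\max_{t\ge0}(1+t)(0.85)^t.$$

This proves the first claim.

**Unknown graph.** The estimator uses $\mathcal G$ only through its neighborhood system. For a system $\nu$ of degree $2d$, let $\hat\psi_\nu$ be the estimator run with $\nu$ and with $d$ replaced by $2d$. If $\nu(k)\supseteq\operatorname{nb}(k)$ for all $k$, then (4)–(7) remain valid.

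Let $\zeta$ be the maximum of

$$|(\hat E-E)[fI_Bw_T]|\big/\bigl(\lambda^{|T|}\sqrt{|B|}\bigr)$$

over $T\subseteq B\subseteq[n]$ with $B\ne\emptyset$. There are at most $(2n)^b$ pairs with $|B|=b$. Hoeffding's inequality gives

$$P(\zeta>t)\le2\sum_{b\ge1}\bigl(2ne^{-2Nt^2}\bigr)^b,$$

and hence $E\zeta\le K\sqrt{\log n/N}$. Hoeffding's inequality and a union bound give the same bound for $E\max_{|B|\le(2d+1)^2}\Delta_B$.

By (7), there is consequently a random $\eta$ with $E\eta\le K\sqrt{\log n/N}$ such that $|\hat\psi_\nu-\psi|\le\eta$ simultaneously for all $\nu\supseteq\operatorname{nb}$ of degree $2d$.

Choose $\hat\nu$ to minimize $\max_{\nu'}|\hat\psi_\nu-\hat\psi_{\nu\cup\nu'}|$, where $\nu$ and $\nu'$ range over systems of degree $d$. The true system attains a value of at most $2\eta$. Taking $\nu'=\operatorname{nb}$ then gives $|\hat\psi_{\hat\nu}-\psi|\le3\eta$. ∎

### B. Proof of Proposition 3

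**Bias.** Condition on $X=x$, and let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$. For each $Y\subseteq[n]$ define $R^Y$ in increasing order of indices. If $k\in Y$ and $R^Y_{H_k}=\mathbf 1$, put $R_k^Y=1$. Otherwise put $R^Y_k=0$ exactly when $U_k\le p(R_k=0\mid x_{A_k},R^Y_{P_k})$.

The law of $R^Y$ has likelihood ratio $\prod_{k\in Y}(1+\xi_k)$ with respect to that of $R$. Put

$$g(Y)=\mathbf 1\{R^Y_S=\mathbf 1\},\qquad g^*(Y)=\sum_{Y'\subseteq Y}(-1)^{|Y\setminus Y'|}g(Y').$$

Writing $\xi_k=(1+\xi_k)-1$ and expanding gives

$$E[W_m\mid x]=E_U\sum_{Y\in\mathcal Y_m}g^*(Y).$$

Let $T=\operatorname{cl}(\{k:U_k\le q\})$. If $k\in\overline T\setminus T$, then $U_k>q$, so $R_k^Y=1$ for every $Y$. If $k\in T$, then $H_k\subseteq\overline T$. Induction on $k$ now shows that $R^Y_{\overline T}$ depends on $Y$ only through $Y\cap T$, and that it equals $\mathbf 1$ when $Y\supseteq T$.

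Consequently $g^*(Y)=0$ unless $Y\subseteq T$, and $\sum_{Y\subseteq T}g^*(Y)=g(T)=1$. If $|T|\le m$, the sum over $\mathcal Y_m$ is exactly one. Otherwise it differs from one by at most $\sum_{Y\subseteq T}2^{|Y|}=3^{|T|}$.

A given rooted set $T$ occurs with probability at most $q^{|T|}$. By Lemma 1, the bias is at most

$$\sum_{T\text{ rooted},\ |T|>m}(3q)^{|T|}\le e^s(3edq)^{m+1}.$$

**Sampling error.** We have $|\xi_k|,|\hat\xi_k|\le1$ and $|\hat\xi_k-\xi_k|\le4I_{H_k}|\hat\pi_k-\pi_k|$. Moreover,

$$\hat E\bigl[I_{H_k}|\hat\pi_k-\pi_k|\bigr]\le\sum_y\Bigl|\hat E\bigl[I_{H_k}\mathbf 1\{X_{A_k}=y\}(R_k-\pi_k(y))\bigr]\Bigr|.\tag{8}$$

The right side consists of at most $L^d$ averages of bounded, mean-zero variables, so its expectation is at most $KN^{-1/2}$.

Each $Y\in\mathcal Y_m$ thus contributes expected error at most $K(1+m)N^{-1/2}$, counting both sampling and estimation of the scores. Lemma 1 gives $|\mathcal Y_m|\le e^s(2ed)^m$. The result follows from $3e<9$ and $(1+m)(2e)^m\le K9^m$. ∎

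### C. Proof of Proposition 4

We construct two laws whose observed data differ only through the fluctuation of the fraction of missing leaves in a large tree.

**Mechanisms.** Let $h\ge2$ be the least integer with $(D/\kappa^2)^h\ge N$. Index the variables by the nodes of a complete $D$-ary tree of height $h$, ordered from the leaves to the root $\rho$. Write $v'$ for the next node from $v$ toward the root, and $v''$ for the one after it.

Each node $v$ carries a sign $b_v\in\{-1,1\}$, and each leaf $i$ carries a second sign $a_i$. The variable $X_v$ consists of the signs at $v$.

Put $\mu=3q/4$. For $\omega\in\{-1,1\}$, let $R_t=0$ with conditional probability $\mu+\kappa\Lambda_t$, where

$$\Lambda_t=\omega\sum_{\text{leaves }i:\ i'=t}M_ia_i+\sum_{v:\ v''=t}M_vM_{v'}b_v .$$

There are at most $D^2$ terms, so this probability lies in $[q/2,q]$. The graph is sequential, and every $\pi_t$ equals $1-\mu$.

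The set $\operatorname{nb}(t)\cup\{t\}$ consists of at most one node two levels above $t$, $D$ nodes one level above, and $D^2$ nodes on each of the level of $t$ and the two levels below. The degree is thus at most $3D^2+D\le d$.

**Observed densities.** Take as reference law the one under which all signs are uniform, each entry is missing with probability $\mu$, and everything is independent. Put $z_t=(M_t/\mu-1)/(1-\mu)$. The mechanism has density $\prod_t(1+\kappa z_t\Lambda_t)$ relative to the reference.

To obtain the observed data density, we multiply this by the target density and average over the hidden signs. Each sign occurs in at most one $\Lambda_t$, and only when that sign is hidden.

Consider a monomial of the target density in which no two signs belong to the same $\Lambda_t$. Expand the mechanism density. A term survives averaging only if its signs are exactly the hidden signs of the monomial. The contribution of the monomial is therefore obtained by the substitutions

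$$a_i\mapsto R_ia_i+\omega\kappa M_iz_{i'},\qquad b_v\mapsto R_vb_v+\kappa M_vM_{v'}z_{v''},\qquad b_\rho\mapsto R_\rho b_\rho,\tag{9}$$

where the middle rule applies whenever $v''$ exists. The constant $1$ contributes $1$.

**Target laws.** For a leaf $i$ with path $i=i_0,i_1,\dots,i_h=\rho$, define

$$G_i=a_i\sum_{j=0}^{h-1}\kappa^{-j-1}\,b_{i_0}\cdots b_{i_{j-1}}.$$

Then $|G_i|\le2\kappa^{-h}$. With $\varepsilon=\mu\kappa^h/6$, take the target density relative to uniform signs to be

$$1+\varepsilon\,b_\rho\Bigl\{\omega+\frac{1-\mu}{\mu}\,D^{-h}\sum_{\text{leaves }i}G_i\Bigr\}.$$

It has mean one and lies in $[1/2,3/2]$. Under this law, $Eb_\rho=\omega\varepsilon$.

Rule (9) applies to every monomial, because $a_i$ belongs to $\Lambda_{i_1}$ and $b_{i_j}$ belongs to $\Lambda_{i_{j+2}}$. After substitution, the part of $G_i$ that involves $\omega$ carries the factor $M_{i_0}$. This selects the second term in the image of $b_{i_0}$. That term carries $M_{i_1}$, which selects the second term in the image of $b_{i_1}$, and so on.

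Using $M_tz_t=M_t/\mu$, this part equals

$$\omega M_i\sum_{j=0}^{h-1}\Bigl(\prod_{l=1}^{j}\frac{M_{i_l}}{\mu}\Bigr)z_{i_{j+1}}=\frac{\omega M_i}{1-\mu}\Bigl(\prod_{l=1}^{h}\frac{M_{i_l}}{\mu}-1\Bigr),$$

since the sum telescopes. The last product contains $M_\rho$, so it vanishes when multiplied by $R_\rho b_\rho$.

The observed data density is therefore

$$F+\omega\,\varepsilon\,R_\rho b_\rho\,(1-\overline M/\mu),$$

where $F$ does not depend on $\omega$ and $\overline M$ is the fraction of missing leaves.

**Conclusion.** Both observed densities are at least $1/2$, because the target densities are and the constant $1$ contributes $1$. Under the reference law, $\overline M$ has mean $\mu$ and variance at most $\mu D^{-h}$. Hence

$$\chi^2(Q_+,Q_-)\le\frac{8\varepsilon^2}{\mu D^h}\le\frac14\Bigl(\frac{\kappa^2}{D}\Bigr)^h\le\frac1{4N}.$$

For $f=(1+b_\rho)/2$, the two parameter values differ by $\varepsilon$. By (1), the risk is at least $\varepsilon/4$. The choice of $h$ gives

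$$\kappa^h\ge\kappa^2N^{-\log(1/\kappa)/\log(D/\kappa^2)}=\kappa^2N^{-1/2+\gamma_0}.\qquad∎$$

### D. Proof of Proposition 5

**Graph and mechanism.** Let $\ell=\lceil20/q\rceil$, so that $4\ell\le84/q\le\min\{d,n\}$. Let $h\ge1$ be the largest integer with $\ell\,2^{h+1}\le n$. Then $2^h\ge qn/84$.

Construct layers $V_0,\dots,V_h$ with $|V_j|=2^j$, taking $V_{j+1}$ to be the edge set of the graph on $V_j$ from Lemma 2. Each element $g$ of a layer is a *block* of $|g|$ variables.

The block in $V_0$ consists of one bit $X_0$. Every other block $g$ has $\ell$ variables. Each of these is a pair of bits, one *addressed* to each end of the edge $g$. This uses at most $n$ variables. Any remaining variables are independent, uniform and missing completely at random with probability $q$. We ignore them below.

For $g\notin V_h$, let $u_g$ be the sum modulo 2 of the bits addressed to $g$. For $g\in V_h$, put $u_g=0$. Given $X$, observe the variables independently, those in block $g$ with probability $\pi(u_g)$, where

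$$\pi(0)=1-q,\qquad\pi(1)=1-q/2.$$

There are no edges between indicators, and each indicator depends on at most $4\ell$ variables of the next layer. The graph is colluder-free, and it is sequential when ordered from $V_h$ to $V_0$.

**Target laws.** Let $t_j=\lfloor2^j/32\rfloor+1$. For $u\in\{0,1\}^{V_j}$ with $|u|$ ones, define

$$\tau_j(u)=(-1)^{|u|}\prod_{i=1}^{t_j-1}(1-|u|/i).$$

The product is a polynomial of degree less than $t_j$. Hence $\tau_j$ sums to zero over any $t_j$ of its coordinates, with the others held fixed. Put

$$\delta(x)=(-1)^{x_0}\prod_{j<h}\Bigl\{\tau_j(u_{V_j})\prod_{g\in V_j}\pi(u_g)^{-|g|}\Bigr\},\qquad p_\pm=\frac{|\delta|\pm\delta}{\sum_x|\delta(x)|}.$$

These are probability laws, since $\delta$ sums to zero over $x_0$.

**The marginals are separated.** The parities $u_g$, for $g\notin V_h$, use disjoint nonempty sets of bits. All their joint values therefore have equally many preimages, and

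$$p_+(X_0=0)-p_-(X_0=0)=\frac{\pi(1)-\pi(0)}{\pi(1)+\pi(0)}\prod_{j=1}^{h-1}\frac{\sum_u\tau_j(u)\theta^{|u|}}{\sum_u|\tau_j(u)|\theta^{|u|}},$$

where $\theta=\{\pi(0)/\pi(1)\}^\ell\le(1-q/2)^\ell\le e^{-10}$.

The first factor is at least $q/4$. Since $\tau_j(0)=1$, the $j$th ratio is at least $1-2e_j$, where $e_j=\sum_{u\ne0}|\tau_j(u)|\theta^{|u|}$.

Write $v=2^j$ and $t=t_j$, so that $v<32t$. The function $\tau_j$ vanishes for $0<|u|<t$. For $|u|=w\ge t$, its absolute value is $\binom{w-1}{t-1}\le\binom wt$. Thus

$$e_j\le\sum_w\binom vw\binom wt\theta^w=\binom vt\theta^t(1+\theta)^{v-t}\le\bigl(32e\,\theta\,e^{32\theta}\bigr)^t\le(100\theta)^t.$$

Now $t_1=\dots=t_4=1$, and $t_j$ increases strictly thereafter. So $\sum_{j\ge1}e_j\le500\theta<0.025$, and the two marginals differ by at least $0.95\,q/4$.

**The observed laws are close.** Fix a pattern $r$. Call a block *complete* if all its variables are observed. Call a layer *full* if at least $17/32$ of its blocks are complete. We claim that, unless $V_h$ is full,

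$$\sum_{\text{hidden entries of }x}\delta(x)\,p(r\mid x)=0.\tag{10}$$

If $X_0$ is missing, sum over $x_0$. Otherwise $V_0$ is full, so there is a $j<h$ such that $V_j$ is full and $V_{j+1}$ is not.

By Lemma 2, fewer than half the blocks of $V_j$ have all their incident edges complete. Hence more than $|V_j|/32$ complete blocks of $V_j$, and so at least $t_j$ of them, have an incomplete incident edge. For each of $t_j$ such blocks $g$, choose a hidden bit addressed to $g$.

Sum over the chosen bits, holding everything else fixed. The corresponding parities $u_g$ range over all values, and no other parity changes. Each of these blocks is complete, so its factor $\pi(u_g)^{|g|}$ in $p(r\mid x)$ cancels its factor in $\delta$. Only $\tau_j$ varies, and it sums to zero. This proves (10).

Whatever the value of $X$, the blocks of $V_h$ are complete independently, each with probability $(1-q)^\ell\le e^{-20}$. Therefore

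$$\mathrm{TV}(Q_+,Q_-)\le P(V_h\text{ is full})\le2^{2^h}e^{-10\cdot2^h}\le e^{-9\cdot2^h}\le e^{-qn/10}.$$

Mix each of $p_\pm$ with the uniform law, giving the latter weight $1/10$. The resulting laws are strictly positive, their marginals differ by at least $q/5$, and their observed laws are no farther apart. The lower bound follows from (1).

**The converse.** Weight the complete cases by an estimate of $1/p(R=\mathbf 1\mid X)$. The true weight is at most $(1-q)^{-n}$, so its sampling error is at most $(1-q)^{-n}N^{-1/2}$.

In a sequential graph use $1/\prod_k\hat\pi_k$. Its error is at most $(1-q)^{-n-1}\sum_k|\hat\pi_k-\pi_k|$, and (8) applies for any $q<1$.

In a colluder-free graph the true weight is $\sum_{T\subseteq[n]}w_T$. Use

$$\min\Bigl\{(1-q)^{-n},\ \sum_{T\subseteq[n]}\exp\sum_{\text{cliques }C\subseteq T}\hat\varphi_C\Bigr\}.$$

The logarithm of the sum changes by at most $\sum_C|\hat\varphi_C-\varphi_C|$. The error of the weight is thus at most $(1-q)^{-n}\sum_C|\hat\varphi_C-\varphi_C|$. There are at most $n2^d$ cliques, and (6) applies.

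In both cases the risk is at most $Kn(1-q)^{-n}N^{-1/2}$. ∎
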